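\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SPD}{\operatorname{SPD}}
\newcommand{\Expe}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Law for the Displacement of the Pooled Fr\'echet Mean\\
in the Riemannian Analysis of Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Riemannian analysis of variance for positive definite matrices measures between-group variation by the distances from the group Fr\'echet means to the pooled Fr\'echet mean. In Euclidean space the group means and sizes determine the pooled mean. Under the affine-invariant metric they do not, and we ask where the pooled mean can be. Let $t_1\ge\dots\ge t_p$ be the centered log-eigenvalues of a group mean relative to the pooled mean. The answer is governed by the function
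$\cE(t)=\sum_{k<p}(t_1+\dots+t_k)\sinh(t_k-t_{k+1})$.
As the group means approach one another, every displacement $t$ remains possible. The least value of $LS$ that produces it is exactly $8\cE(t)$, where $S$ is the variance of the group means and $L$ bounds the mean log condition number of the observations relative to their group mean. A non-asymptotic bound on $\cE(t)$ holds with an absolute constant. When the group means are within $\delta\le1$ of each other and $L\ge1$, the largest distance to the pooled mean has order $p^{3/2}\log(1+\delta\sqrt L/p^{3/2})$, uniformly in $p$, $\delta$ and $L$. As an application, the Riemannian Wilks' Lambda can be arbitrarily close to $0$ on samples whose group means are arbitrarily close and whose within-group covariance is at least the identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

A brain imaging study carried out at several sites produces two kinds of average connectome, one for each site and one for the whole study. For vector data the second is a weighted average of the first. Connectomes, however, are usually treated as points of $\SPD_p$, the set of $p\times p$ symmetric positive definite matrices, with the affine-invariant Riemannian metric (AIRM). Their average is then the Fr\'echet mean, and the mean of a pooled sample cannot be recovered from the means of its parts.

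This matters for the analysis of variance. The test of \citet{dubey} compares the variance about the pooled mean with the variances about the group means. The Riemannian Wilks' Lambda of \citet{eh} uses the pooled mean more directly, since its between-group scatter is built from the tangent vectors that point from each group mean to the pooled mean. In the illustrative power calculation of that paper the groups share an isotropic covariance, and the pooled mean lies to leading order on the geodesic between the group means. We ask what happens without a model. If the group means are close, how far from all of them can the pooled mean be, and in which directions?

Some general facts are available. The Fr\'echet mean is a contraction for the Wasserstein distance \citep{sturm}, but this compares whole distributions and gives no bound that vanishes with the distance between their means. To first order, the pooled mean is an average of the group means weighted by Hessian matrices. Differences between these Hessians affect the limit theory of two-sample tests \citep{pal}, and matrix-weighted averages are known to leave the convex hull \citep{chamberlain}. The possible minimizers of a sum of strongly convex functions on Euclidean space are described by \citet{kuwa} and \citet{zamani}. Arguments of this kind, combined with the Hessian bounds of \citet{karcher}, give a displacement of order at most $\delta\sqrt L$. Here $\delta$ is the distance between the group means and $L$ is the within-group dispersion. This is the best bound that we can draw from earlier work, and we record it as Proposition~\ref{prop:first}. We are not aware of a previous study of the question on $\SPD_p$.

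That bound treats the Fr\'echet function as an arbitrary convex function, and in a fixed dimension it is far from the truth. We show that the displacement eventually grows only like $\log L$, and that the change from square-root to logarithmic growth takes place at $L\delta^2\approx p^3$. When the group means are close, we determine the exact dispersion needed for every prescribed displacement. The cost depends on the gaps between consecutive log-eigenvalues. Among displacements of a given length, the cheapest has equally spaced log-eigenvalues.

The feature of $\SPD_p$ behind these results is that the Hessian of the Fr\'echet function, restricted to commuting matrices, is the identity plus the Laplacian of a weighted graph. One consequence, inequality \eqref{eq:major} below, also follows from the Araki-type trace inequality of \citet{liu}; a related logarithmic trace inequality goes back to \citet{hiai}. Our upper bounds require quantitative versions, which control how far a gradient can turn in terms of the slack in that inequality. Our extremal examples spread the displacement along a chain of neighboring eigenvalues. Chains also produce the scale $p^{3/2}$ in the analysis of scaling algorithms \citep{burgisser}.

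Section~\ref{sec:setting} fixes the setting and gives the convexity bound. Section~\ref{sec:theory} states the three main theorems. Section~\ref{sec:wilks} applies them to Wilks' Lambda, and Section~\ref{sec:discussion} discusses their scope. The supporting lemmas and the longer proofs are in the appendices.

\section{The Pooled Mean and the Between-Group Scatter}\label{sec:setting}

\subsection{Designs and displacements}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Frobenius inner product and norm. The AIRM distance is $d(X,Y)=\norm{\log(X^{-1/2}YX^{-1/2})}$. It is invariant under congruence and satisfies
\begin{equation}\label{eq:emi}
\norm{\log X-\log Y}\le d(X,Y)
\end{equation}
\citep[Theorem~6.1.4]{bhatia}. The Fr\'echet mean of a random matrix $X$ with finite second moment is the unique $C$ such that $\Expe\log(C^{-1/2}XC^{-1/2})=0$ \citep{karcher,sturm}. For a symmetric matrix $A$ we put $\spr A=\lambda_{\max}(A)-\lambda_{\min}(A)$, so that $\spr A\le\sqrt2\norm A$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute positive constants only. Throughout, $p\ge2$.

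A \emph{design} consists of $g\ge2$ probability measures $\mu_l$ on $\SPD_p$ with finite second moments, and weights $\pi_l>0$ that sum to one. Let $C_l$ be the Fr\'echet mean of $\mu_l$, and let $C$ be that of $\sum_l\pi_l\mu_l$. The residual of group $l$ is the centered random matrix $Z_l=\log(C_l^{-1/2}XC_l^{-1/2})$, where $X\sim\mu_l$. Its spread $\spr Z_l$ is the log condition number of $X$ relative to $C_l$. Table~\ref{tab:notation} defines the quantities to be compared. In Euclidean space $B=S$.

\begin{table}[ht]
\centering
\caption{Quantities attached to a design. All are invariant under congruence.}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$B=\sum_l\pi_l\,d^2(C_l,C)$ & between-group variation\\
$S=\frac12\sum_{l,m}\pi_l\pi_m\,d^2(C_l,C_m)$ & variance of the group means\\
$\delta=\max_{l,m}d(C_l,C_m)$ & diameter of the group means\\
$L=\max_l\Expe\,\spr Z_l$ & within-group dispersion\\
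$t=(t_1\ge\dots\ge t_p)$ & displacement: log-eigenvalues of $C^{-1}C_1$, centered to sum to $0$\\
\bottomrule
\end{tabular}
\end{table}

Taking traces in the equation for the mean gives $\log\det C=\sum_l\pi_l\log\det C_l$. The determinant therefore pools as in Euclidean space, and
\begin{equation}\label{eq:scalar}
|t|^2\le d^2(C,C_1)\le|t|^2+\delta^2 .
\end{equation}
If every observation is rescaled to determinant one, so is every mean. This leaves $t$ and $L$ unchanged and does not increase $S$ or $\delta$.

\subsection{The bound given by convexity}

Let $Z$ be a centered random symmetric matrix with finite second moment. For symmetric $V$ define
\[
Z_V=\log(e^{V/2}e^Ze^{V/2}),\qquad G(V)=\Expe Z_V,\qquad R(V)=G(V)-V .
\]
Thus $G(V)$ is the average logarithm of a group with mean $e^V$ and residual $Z$.

Put $\varphi(x)=(x/2)\coth(x/2)$. This function is even and increasing in $|x|$, and $\max(1,|x|/2)\le\varphi(x)\le1+|x|/2$. The operator $\varphi(\ad Z)$ multiplies the $(a,b)$ entry of a matrix, written in an eigenbasis of $Z$ with eigenvalues $z_a$, by $\varphi(z_a-z_b)$. Set
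\[
\cL_V=\Expe\,\varphi(\ad Z_V)-\mathrm{Id},\qquad
\cD_V(A,A')=\ip{\cL_VA}{A'},\qquad
h(V)=\Expe\,\varphi(\spr Z+\spr V).
\]
The operator $\cL_V$ is self-adjoint and annihilates $I$. Since $\spr Z_V\le\spr Z+\spr V$,
\begin{equation}\label{eq:hess}
0\preceq\cL_V\preceq(h(V)-1)\,\mathrm{Id},\qquad
\norm{\cL_VA}^2\le h(V)\,\cD_V(A,A),\qquad
\Expe\,\spr Z_V\le2h(V).
\end{equation}
If $A$ commutes with $V$, the derivative of $e^{Z_V}$ in the direction $A$ is $(Ae^{Z_V}+e^{Z_V}A)/2$. By the divided-difference formula for the derivative of the logarithm, that of $Z_V$ is $\varphi(\ad Z_V)A$. Dominated convergence and $R(0)=0$ give
\begin{equation}\label{eq:deriv}
\frac{d}{d\tau}\Big|_{\tau=0}R(V+\tau A)=\cL_VA,\qquad
R(V)=\int_0^1\cL_{\tau V}V\,d\tau .
\end{equation}

Given a design, we apply a congruence so that $C=I$ and put $V_l=\log C_l$. Let $G_l$, $R_l$ and $h_l$ be the quantities above for the residual $Z_l$ at $V=V_l$, and let $h=\max_lh_l$. The statement that the pooled mean is $I$ reads
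\begin{equation}\label{eq:balance}
\sum_l\pi_lG_l=0 .
\end{equation}

\begin{proposition}[Convexity Bound]\label{prop:first}
Every design satisfies
\[
B\le\frac{(h+1)^2}{4h}\,S,\qquad \sum_l\pi_l\norm{G_l}^2\le(h+1)^2S .
\]
If $\delta\le1$, then $\norm{V_l}\le2\delta\sqrt h$ for all $l$, and $h\le L+4$.
\end{proposition}

\begin{proof}
We use the classical argument for the Kantorovich inequality. By \eqref{eq:hess} and \eqref{eq:deriv}, $G_l=H_lV_l$ for a self-adjoint $H_l$ with spectrum in $[1,h]$. From $(H_l-1)(h-H_l)\succeq0$ we get $\norm{G_l}^2+h\norm{V_l}^2\le(h+1)\ip{G_l}{V_l}$. Put $y^2=\sum_l\pi_l\norm{G_l}^2$ and $\bar V=\sum_l\pi_lV_l$. By \eqref{eq:emi}, $\sum_l\pi_l\norm{V_l-\bar V}^2\le S$. With \eqref{eq:balance} this gives
\[
y^2+hB\le(h+1)\sum_l\pi_l\ip{G_l}{V_l-\bar V}\le(h+1)\,y\sqrt S,
\]
which implies the first two claims. In particular $B\le h\delta^2$. Some $V_l$ therefore has norm at most $\delta\sqrt h$, and all have norm at most $2\delta\sqrt h$. If $\delta\le1$, then $h\le1+L/2+\sqrt{2h}\le2+L/2+h/2$.
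\end{proof}

\section{Sharp Theory of the Displacement}\label{sec:theory}

The mechanism can be seen in the hyperbolic plane. Suppose that a group consists of two distant points on a geodesic. Its Fr\'echet function is a narrow valley, with second derivative about $L/2$ across the geodesic and $1$ along it. If two such groups have close means and slightly tilted valleys, the pooled mean slides toward the place where the valleys meet. Geodesics converge exponentially, however, so the force that drives the slide decays exponentially as well. In $\SPD_p$ there is one such effect for each gap in the spectrum.

For $t_1\ge\dots\ge t_p$ with sum zero, write $s_k=t_1+\dots+t_k$ and $\gamma_k=t_k-t_{k+1}$. These numbers are nonnegative, and summation by parts gives $|t|^2=\sum_{k<p}s_k\gamma_k$. We define the \emph{cost} of $t$ as
\begin{equation}\label{eq:cost}
\cE(t)=\sum_{k=1}^{p-1}s_k\sinh\gamma_k .
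\end{equation}
The cost is close to $|t|^2$ when all gaps are small, and it is exponentially larger when some gap is large.

\subsection{The cost of a displacement}

\begin{theorem}[Dimension-Free Bound]\label{thm:uniform}
Every design with $\delta\le1$ satisfies $\cE(t)\lesssim(1+L)\,\delta^2$. The constant does not depend on $p$, on the number of groups or on the weights.
\end{theorem}

The next theorem shows that \eqref{eq:cost} is exactly the right function, and it identifies the constant when the group means are close.

\begin{theorem}[Exact Cost]\label{thm:exact}
Fix $p$, $g$, the weights $\pi_l$, and a nonincreasing vector $t$ with sum zero.
\begin{enumerate}
\item[(i)] Along any sequence of designs with $\delta\to0$ and displacements converging to $t$,
\[
\liminf LS\ \ge\ 8\,\cE(t).
\]
\item[(ii)] There is such a sequence, with finitely supported groups, along which $LS\to8\,\cE(t)$.
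\end{enumerate}
\end{theorem}

Hence the limiting displacements available with $\limsup LS\le8c$ form exactly the set $\{t:\cE(t)\le c\}$. If the dispersion is unrestricted, the determinant is the only constraint on the position of the pooled mean relative to a cluster of group means, however tight the cluster. Theorem~\ref{thm:uniform} and part (i) are proved in Appendix~\ref{app:upper}, and part (ii) in Appendix~\ref{app:lower}.

\subsection{The largest distance to the pooled mean}

Let $\Delta=\Delta(p,\delta,L)$ be the supremum of $d(C,C_1)$ over designs on $\SPD_p$ with diameter at most $\delta$ and dispersion at most $L$. Put
\[
\rho=\Big(\frac{p-1}2,\frac{p-3}2,\dots,\frac{1-p}2\Big),\qquad
r_p=|\rho|=\sqrt{\frac{p(p^2-1)}{12}} .
\]

\begin{theorem}[Largest Distance]\label{thm:distance}
For all $p\ge2$, $0<\delta\le1$ and $L\ge1$,
\[
r_p\,\Delta\,\sinh(\Delta/r_p)\asymp L\delta^2 .
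\]
The lower bound holds already for two groups of equal weight. In particular $\Delta\asymp p^{3/2}\log(1+\delta\sqrt L/p^{3/2})$. When $y=L\delta^2/r_p^2\ge3$,
\[
\Delta=r_p\,\{\log y-\log\log y+O(1)\},
\]
where the error term is bounded by an absolute constant.
\end{theorem}

\begin{proof}[Proof of the upper bound]
For $t\ne0$ let $s=\sum_{k<p}s_k$. Then $s=\ip t\rho\le r_p|t|$. Apply Jensen's inequality with the weights $s_k/s$, and use that $s\sinh(a/s)$ decreases in $s$ for $a>0$. This gives
\[
\cE(t)\ge s\sinh(|t|^2/s)\ge r_p|t|\sinh(|t|/r_p),
\]
with equality when $t$ is a multiple of $\rho$. Theorem~\ref{thm:uniform} now gives the bound with $|t|$ in place of $d=d(C,C_1)$. To pass to $d$ we use \eqref{eq:scalar} and $r_p\ge1/\sqrt2$. If $|t|\le\delta$, then $d\le2\delta$ and $r_pd\sinh(d/r_p)\lesssim\delta^2$. Otherwise $d\le2|t|$ and $d/r_p\le|t|/r_p+\sqrt2$, so that $d\sinh(d/r_p)\lesssim|t|\sinh(|t|/r_p)$.
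\end{proof}

The lower bound is proved in Appendix~\ref{app:lower}. The last two statements of the theorem follow by inverting $x\mapsto x\sinh x$.

\section{Application: The Riemannian Wilks' Lambda}\label{sec:wilks}

For a sample of size $n$ with group sizes $n_l$, let $\mu_l$ be the empirical measure of group $l$ and let $\pi_l=n_l/n$. Let $u_{lj}$ be the residuals and $v_l=\log(C_l^{-1/2}CC_l^{-1/2})$, both written as vectors in the standard orthonormal basis of the symmetric matrices. The statistic of \citet{eh} is
\[
\Lambda^\ast=\frac{\det W}{\det T},\qquad
W=\sum_{l,j}u_{lj}u_{lj}^T,\qquad T=W+\sum_ln_lv_lv_l^T .
\]
Since $\tr(T-W)=nB$, the theorems above describe how much of the between-group scatter can be produced by the position of the pooled mean.

The extremal groups are widely dispersed, so one might expect division by $\det W$ to absorb the effect. It does not. For two equal groups in Euclidean space, the condition $W\succeq nI$ forces the classical statistic to be at least $(1+\delta^2/4)^{-1}$. No bound of this kind holds for $\Lambda^\ast$.

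\begin{proposition}\label{prop:wilks}
For every $\varepsilon>0$ there are two groups of $14$ matrices in $\SPD_3$ with $W\succeq nI$, $d(C_1,C_2)<\varepsilon$ and $\Lambda^\ast<\varepsilon$.
\end{proposition}

The samples are given explicitly in Appendix~\ref{app:lower}. By contrast, $C_1=C_2$ always gives $\Lambda^\ast=1$ when $W$ is nonsingular.

\section{Discussion}\label{sec:discussion}

We have determined how far pooling can move a Fr\'echet mean on $\SPD_p$. The convexity bound has the correct order precisely while $L\delta^2\lesssim p^3$. Beyond that range the growth is logarithmic. The same results apply to two-stage averaging, in which site means are averaged without access to the observations. That average lies within $\delta$ of every site mean, because balls are convex. Its worst-case distance from the pooled mean is therefore $\Delta$, up to an additive error of at most $\delta$.

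These are worst-case statements, and we have not analyzed imaging data. Large displacements need ill-conditioned residuals. If all residuals have spread at most $4$, for example, Proposition~\ref{prop:first} limits $B/S$ to $1.14$ as $\delta\to0$. Proposition~\ref{prop:wilks} concerns the use of $\Lambda^\ast$ as a measure of separation between means. It does not affect the level of a permutation test under exchangeability. Finally, the constant $8$ is asymptotic. At a fixed $\delta>0$ we obtain only absolute constants.

\appendix

\section{Supporting lemmas}\label{app:lemmas}

In this appendix $Z$ is a fixed centered residual and $E_{ij}$ are the matrix units. We write $\chi=\varphi-1$, so that $\cL_V=\Expe\,\chi(\ad Z_V)$. We use the inequalities
\begin{equation}\label{eq:chi}
\chi(x)\le|x|/2,\qquad x^2\le(2|x|+12)\,\chi(x).
\end{equation}
For $x>0$ the second is equivalent to $(3-x)(e^x-1)\le3x+x^2/2$. This holds because the coefficient of $x^n$ on the left is $(3-n)/n!$ for $n\ge2$.

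\begin{lemma}[Graph Laplacian]\label{lem:laplace}
For $i\ne j$ let $w_{ij}=-(\cL_VE_{jj})_{ii}$. Then $w_{ij}=w_{ji}\ge0$, and $|(\cL_VE_{mm})_{ij}|\le\sqrt{w_{im}w_{jm}}$ for $i,j\ne m$. For $A=\diag(a)$ and $A'=\diag(a')$,
\begin{equation}\label{eq:laplace}
\cD_V(A,A')=\sum_{i<j}w_{ij}(a_i-a_j)(a_i'-a_j').
\end{equation}
If $V$ and $A$ are diagonal with nonincreasing entries, then
\begin{equation}\label{eq:major}
\ip{R(V)}A\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\chi(x)=2\sum_{n\ge1}x^2/(x^2+4\pi^2n^2)$ and
\[
\frac{x^2}{x^2+b^2}=\int_{\mathbb R}(1-e^{\mathrm isx})\,\frac b2e^{-b|s|}\,ds\qquad(b>0).
\]
So $\cL_VE_{mm}$ is a convergent sum of positive averages of matrices $E_{mm}-e^{\mathrm isZ_V}E_{mm}e^{-\mathrm isZ_V}$. After deleting row and column $m$, it is negative semidefinite. This gives the two inequalities. Self-adjointness gives $w_{ij}=w_{ji}$, and $\cL_VI=0$ then gives \eqref{eq:laplace}. Finally, $\ip{R(V)}A=\int_0^1\cD_{\tau V}(V,A)\,d\tau$ by \eqref{eq:deriv}, and the integrand is nonnegative by \eqref{eq:laplace}.
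\end{proof}

\begin{lemma}[One Large Gap]\label{lem:cut}
Let $V=\diag(v)$ have nonincreasing entries with $v_k-v_{k+1}\ge1$. Let $P$ be the projection onto the first $k$ coordinates. Then
\[
\norm{[R(V),P]}^2\le25\,h(V)\,\ip{R(V)}P .
\]
\end{lemma}

\begin{proof}
Write $h=h(V)$. For $0\le\tau\le1$ the matrix $V_\tau=V-(1-\tau)P$ has nonincreasing entries, and $h(V_\tau)\le h$. Put $e(\tau)=\cD_{V_\tau}(P,P)$. By \eqref{eq:deriv} and \eqref{eq:major},
\[
\int_0^1e(\tau)\,d\tau=\ip{R(V)}P-\ip{R(V_0)}P\le\ip{R(V)}P .
\]
By \eqref{eq:chi}, $\norm{[Z_{V_\tau},P]}^2\le(2\spr Z_{V_\tau}+12)\ip{\chi(\ad Z_{V_\tau})P}P$. The Cauchy--Schwarz inequality and \eqref{eq:hess} give
\[
\norm{[R(V_\tau),P]}=\norm{\Expe[Z_{V_\tau},P]}\le\sqrt{(4h+12)e(\tau)}\le4\sqrt{he(\tau)} .
\]
Also $\norm{[\cL_{V_\tau}P,P]}\le\norm{\cL_{V_\tau}P}\le\sqrt{he(\tau)}$. Differentiating $\tau R(V_\tau)$ shows that
\[
R(V)=\int_0^1\{R(V_\tau)+\tau\cL_{V_\tau}P\}\,d\tau .
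\]
Hence $\norm{[R(V),P]}\le5\sqrt h\int_0^1\sqrt{e(\tau)}\,d\tau$, and the claim follows.
\end{proof}

For the exact constant we need a finer estimate. Let $\psi$ be smooth, with $\psi'\ge1$ and $\psi''$ bounded, and let $f'=(\psi')^2$. For $V=\diag(v)$ put $x_{ij}=v_i-v_j$ and $n_{ij}=(\psi(v_i)-\psi(v_j))/x_{ij}$. For symmetric $U$ define
\[
Q_V(U)=\sum_{i,j}\frac{U_{ij}^2}{n_{ij}^2}\,\frac{\tanh(x_{ij}/2)}{x_{ij}/2}.
\]
Quotients are extended by continuity to $x_{ij}=0$. For general $V$ the form is defined in an eigenbasis. It is positive definite and depends continuously on $V$, because it is a continuous function of the commuting operators of left and right multiplication by $V$.

\begin{lemma}[Sharp Estimate for One Group]\label{lem:sharp}
Let $M=\max_{0\le\tau\le1}\norm{G(\tau V)}$, and suppose that $\norm{\psi''}_\infty\norm U\le\varepsilon<1$. Then
\[
\ip{R(V)}U\le\ip{R(V)}{f(V)}+\frac{h(V)+3+M}{4(1-\varepsilon)}\,Q_V(U).
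\]
\end{lemma}

\begin{proof}
Take $V$ diagonal and put $\Psi=\psi(V)$. In this proof $\cL$, $\cD$ and $w_{ij}$ are evaluated at $\tau V$. Formula \eqref{eq:laplace}, the bound $\psi'\ge1$ and the Cauchy--Schwarz inequality on each interval $[v_j,v_i]$ give
\begin{equation}\label{eq:order}
\cD(V,V)\le\cD(\Psi,\Psi)\le\cD(V,f(V)).
\end{equation}

We first prove an approximate chain rule. Write $\circ$ for the entrywise product. Since $\cL I=0$,
\[
(\cL\Psi-n\circ\cL V)_{ij}=\sum_m\{\psi(v_m)-\psi(v_i)-n_{ij}(v_m-v_i)\}\,(\cL E_{mm})_{ij}.
\]
The term in braces is the error of linear interpolation at $v_i$ and $v_j$. Its modulus is at most $\frac12\norm{\psi''}_\infty|x_{im}x_{jm}|$, and it vanishes for $m\in\{i,j\}$. By Lemma~\ref{lem:laplace}, the entry is at most $\frac12\norm{\psi''}_\infty\sqrt{e_ie_j}$ in modulus, where $e_i=\sum_{m\ne i}w_{im}x_{im}^2$. Since $\sum_ie_i=2\cD(V,V)$,
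\begin{equation}\label{eq:chain}
\norm{\cL\Psi-n\circ\cL V}\le\norm{\psi''}_\infty\,\cD(V,V).
\end{equation}

Next define a symmetric matrix $Y(\tau)$ and an antisymmetric matrix $K(\tau)$ by
\[
Y_{ij}=\frac{U_{ij}}{n_{ij}}\,\frac{\cosh(\tau x_{ij}/2)}{\cosh(x_{ij}/2)},\qquad
K_{ij}=\frac{U_{ij}}{2n_{ij}}\,\frac{\sinh(\tau x_{ij}/2)}{\cosh(x_{ij}/2)} .
\]
They satisfy
\[
n\circ Y(1)=U,\qquad \norm Y\le\norm U,\qquad n\circ Y'=[\Psi,K],\qquad
\int_0^1(\norm Y^2+4\norm K^2)\,d\tau=Q_V(U).
\]
The matrix $[\Psi,K]$ has zero diagonal, so $\ip{R(\tau V)}{[\Psi,K]}=-\Expe\ip\Psi{[Z_{\tau V},K]}$. By \eqref{eq:deriv}, \eqref{eq:order} and \eqref{eq:chain},
\begin{equation}\label{eq:path}
\frac d{d\tau}\ip{R(\tau V)}{n\circ Y}\le\varepsilon\,\cD(\Psi,\Psi)
+\Expe\ip\Psi{\chi(\ad Z_{\tau V})Y-[Z_{\tau V},K]} .
\end{equation}

Expand the last inner product in an eigenbasis of $Z_{\tau V}$, and let $z$ be the eigenvalue difference at the entry $(a,b)$. The entry contributes $\Psi_{ab}\{\chi(z)Y_{ab}-zK_{ab}\}$. This vanishes if $z=0$, and otherwise it is at most
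\[
(1-\varepsilon)\chi(z)\Psi_{ab}^2+\frac{\{\chi(z)Y_{ab}-zK_{ab}\}^2}{4(1-\varepsilon)\chi(z)} .
\]
By \eqref{eq:chi},
\[
\frac{\{\chi(z)Y_{ab}-zK_{ab}\}^2}{\chi(z)}\le\Big(\frac{\spr Z_{\tau V}}2+3\Big)(Y_{ab}^2+4K_{ab}^2)-2zY_{ab}K_{ab}.
\]
The last terms add up to $-2\ip Y{[Z_{\tau V},K]}$, which is linear in $Z_{\tau V}$. Its expectation is $-2\ip Y{[G(\tau V),K]}\le4M\norm Y\norm K\le M(\norm Y^2+4\norm K^2)$. By \eqref{eq:hess} and \eqref{eq:order}, the right side of \eqref{eq:path} is therefore at most
\[
\cD(V,f(V))+\frac{h(V)+3+M}{4(1-\varepsilon)}\,(\norm Y^2+4\norm K^2).
\]
Integration over $\tau\in[0,1]$ and \eqref{eq:deriv} finish the proof.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

In both proofs we rescale the observations to determinant one and take $C=I$. All $V_l$ and $G_l$ are then traceless, and the displacement is the spectrum of $V_1$.

\subsection*{Proof of Theorem~\ref{thm:uniform}}

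By Proposition~\ref{prop:first} it suffices to show that $\cE(t)\lesssim h\delta^2$. The same proposition shows that the indices with $\gamma_k\le3$ contribute $\lesssim\sum_ks_k\gamma_k=|t|^2\le4h\delta^2$.

Call $k$ large if $\gamma_k>3$, and fix a large $k$. Let $t^l$ be the ordered spectrum of $V_l$, with partial sums $s_k^l$ and orthonormal eigenvectors $e_i^l$. Since $e^{-\delta}C_1\preceq C_l\preceq e^\delta C_1$, we have $|t_i^l-t_i|\le1$. The $k$th gap of every $V_l$ thus exceeds $1$.

Put $\kappa=k(p-k)/p\ge1/2$. The vector $t$ is the combination, with coefficients $\gamma_j$, of the centered indicators of $\{1,\dots,j\}$. These have nonnegative partial sums, so $s_k\ge\gamma_k\kappa>3\kappa$. The Hoffman--Wielandt inequality and \eqref{eq:emi} give $|t^l-t|\le1$. Hence $|s_k^l-s_k|\le\sqrt\kappa\le s_k/2$, and $s_k\le2s_k^l$.

Let $P_l$ be the projection onto $e_1^l,\dots,e_k^l$. Put $\theta_{kl}=\norm{P_l-P_1}$ and $a_l=\ip{R_l}{P_l}\ge0$. By \eqref{eq:balance},
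\[
\sum_l\pi_l(s_k^l+a_l)=\sum_l\pi_l\ip{G_l}{P_l-P_1}.
\]
Split $P_l-P_1$ into blocks with respect to $P_l$. By Lemma~\ref{lem:cut}, the off-diagonal blocks contribute at most
\[
\norm{[G_l,P_l]}\,\theta_{kl}\le5\sqrt{ha_l}\,\theta_{kl}\le a_l+\tfrac{25}4h\theta_{kl}^2 .
\]
Each of the two diagonal blocks is semidefinite and has trace norm $\theta_{kl}^2/2$. The operator norm of the traceless matrix $G_l$ is at most $\spr G_l\le2h$, so these blocks contribute at most $2h\theta_{kl}^2$. The terms $a_l$ cancel, and
\begin{equation}\label{eq:onegap}
s_k\le18\,h\sum_l\pi_l\theta_{kl}^2 .
\end{equation}

It remains to sum over the large $k$. We have $\theta_{kl}^2=2\sum_{i\le k<j}\ip{e_i^1}{e_j^l}^2$. If some large $k$ lies in $[i,j)$, then $t_i-t_j>3$. Since $\sinh$ is superadditive on $[0,\infty)$ and $|t_j^l-t_j|\le1$,
\[
\sum_{i\le k<j}\sinh\gamma_k\le\sinh(t_i-t_j)\lesssim\sinh^2\frac{t_i-t_j^l}2 .
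\]
It follows that
\[
\sum_{k\text{ large}}\theta_{kl}^2\sinh\gamma_k
\lesssim\sum_{i,j}\ip{e_i^1}{e_j^l}^2\,4\sinh^2\frac{t_i-t_j^l}2
=\tr(C_1C_l^{-1}+C_1^{-1}C_l-2I).
\]
The trace equals $\sum_i4\sinh^2(\lambda_i/2)$, where $\lambda_i$ are the log-eigenvalues of $C_1^{-1}C_l$. It is $\lesssim\delta^2$, because $\sum_i\lambda_i^2\le\delta^2\le1$. Together with \eqref{eq:onegap}, this proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:exact}(i)}

We may assume $t\ne0$. After orthogonal conjugations, every $V_l$ converges to $V=\diag(t)$. Since $B\to|t|^2$ and $S\to0$, Proposition~\ref{prop:first} gives $h\to\infty$ and $\norm{G_l}=o(h)$. Also $h\le L/2+O(1)$. For the residual $Z_l$ and $0\le\tau\le1$, formulas \eqref{eq:hess} and \eqref{eq:deriv} give
\[
\norm{R(\tau V_l)}^2\le h\int_0^1\cD_{\sigma V_l}(V_l,V_l)\,d\sigma=h\ip{R_l}{V_l}=o(h^2).
\]
So the constant $M$ of Lemma~\ref{lem:sharp} is $o(h)$ for every group.

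Fix a smooth $\psi$ with $1\le\psi'\le(\sinh\gamma_k/\gamma_k)^{1/2}$ on each nonempty interval $(t_{k+1},t_k)$, and $\psi'=1$ elsewhere. Let $f'=(\psi')^2$ and $U_l=f(V_l)-\sum_m\pi_mf(V_m)$. Then $U_l\to0$. By \eqref{eq:balance}, $\sum_l\pi_l\ip{G_l}{f(V_l)}=\sum_l\pi_l\ip{G_l}{U_l}$. Substitute $G_l=V_l+R_l$ and apply Lemma~\ref{lem:sharp} to $\ip{R_l}{U_l}$. The terms $\ip{R_l}{f(V_l)}$ cancel. By continuity of $Q$,
\begin{equation}\label{eq:almost}
\sum_it_if(t_i)\le o(1)+(1+o(1))\,\frac L8\sum_l\pi_lQ_V(U_l).
\end{equation}

Consider the smooth map $X\mapsto f(\log X)$. Its differential at $e^V$ sends the tangent vector $e^{V/2}Ae^{V/2}$, which has Riemannian norm $\norm A$, to the matrix with entries
\[
A_{ij}\,\frac{f(t_i)-f(t_j)}{2\sinh(x_{ij}/2)},\qquad x_{ij}=t_i-t_j .
\]
The value of $Q_V$ at this matrix is
\[
\sum_{i,j}A_{ij}^2\Big(\frac{f(t_i)-f(t_j)}{\psi(t_i)-\psi(t_j)}\Big)^2\frac{x_{ij}}{\sinh x_{ij}}\ \le\ \norm A^2 .
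\]
Indeed $f'/\psi'=\psi'\le(\sinh x_{ij}/x_{ij})^{1/2}$ between $t_j$ and $t_i$. When $t_i=t_j$, the coefficient is $\psi'(t_i)^2=1$. Integrating along the geodesic from $C_l$ to $C_m$ gives $Q_V(f(V_l)-f(V_m))\le(1+o(1))\,d^2(C_l,C_m)$. Hence
\[
\sum_l\pi_lQ_V(U_l)=\frac12\sum_{l,m}\pi_l\pi_mQ_V(f(V_l)-f(V_m))\le(1+o(1))\,S .
\]
By \eqref{eq:almost} and summation by parts,
\[
\liminf\frac{LS}8\ge\sum_it_if(t_i)=\sum_{k<p}s_k\int_{t_{k+1}}^{t_k}(\psi')^2 .
\]
The supremum of the right side over the admissible $\psi$ is $\cE(t)$. \qed

\section{The extremal designs}\label{app:lower}

Call a matrix \emph{attainable} at $(V,L)$ if it equals $R(V)$ for a centered, finitely supported, traceless $Z$ with $\spr Z\le L$. The attainable matrices form a convex set, since $R(V)$ is linear in the law of $Z$. The set contains $0$. Write $J=\diag(1,-1,1,\dots)$ and
\[
F_{ij}(\alpha,\beta)=\alpha(E_{ii}-E_{jj})+\beta(E_{ij}+E_{ji}).
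\]

\begin{lemma}[Two Coordinates]\label{lem:disc}
Let $V=\diag(v)$, $x=v_i-v_j>0$ and $\varrho=(L/4)\tanh(x/2)$. If $\alpha^2+\beta^2\le2\varrho(\alpha-2x)$, then $F_{ij}(\alpha,\beta)$ is attainable. So is any sum of such matrices over disjoint pairs $\{i,j\}$.
\end{lemma}

\begin{proof}
We use traceless residuals supported on the block $\{i,j\}$, with eigenvalues $\pm L/2$ there. Direct sums of these have spread $L$, which gives the last sentence. Scalars factor out, so we may take $p=2$ and $V=F_{12}(x/2,0)$.

The matrices of determinant one, with the distance $d/\sqrt2$, form a hyperbolic plane of curvature $-1$. The pair $(\alpha,\beta)$ gives normal coordinates at $I$. Let $\nu$ be a unit vector with $\nu_1\ge0$. Take the geodesic through $e^V$ that is perpendicular to the line from $I$ in the direction $\nu$. It meets that line at a point whose distance $\eta$ from $I$ satisfies $\tanh\eta=\nu_1\tanh(x/2)$. This point is within $x/2$ of both $I$ and $e^V$.

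Mark the two points of the geodesic at distance $L/2$ from the intersection. They lie at a common distance $r\in[L/2,L/2+\eta]$ from $I$. By right-triangle trigonometry, their logarithms average to $(r\coth r\tanh\eta)\,\nu$. This vector is within $(1+\eta)\tanh\eta\le2\eta\le x$ of $(L/2)(\tanh\eta)\,\nu=2\varrho\nu_1\nu$.

Slide both points along the geodesic until their midpoint is $e^V$. By \eqref{eq:emi} the average logarithm moves by at most $x/2$, and subtracting $V$ moves it by a further $x/2$. So there is an attainable point within $2x$ of $2\varrho\nu_1\nu$, and it depends continuously on $\nu$.

The points $2\varrho\nu_1\nu$ trace the circle with center $(\varrho,0)$ and radius $\varrho$. If $\varrho\ge2x$, a comparison of support functions shows that the convex hull of the attainable points contains the concentric disc of radius $\varrho-2x$. The hypothesis says that $(\alpha-\varrho)^2+\beta^2\le\varrho^2-4\varrho x$. This forces $\varrho\ge4x$ and places $(\alpha,\beta)$ in that disc.
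\end{proof}

\begin{lemma}[Two Distant Observations]\label{lem:pair}
Fix a diagonal matrix $V$ and a real matrix $A$ with $JAJ=-A$. Put $\varepsilon=\sqrt{2/L}$, $\Gamma=e^{\varepsilon A}e^{V/2}$ and $X_\pm=\Gamma e^{\pm LJ/2}\Gamma^T$. The pair $X_\pm$ has Fr\'echet mean $\Gamma\Gamma^T$ and residuals of spread $L$. As $L\to\infty$,
\[
\tfrac12(\log X_++\log X_-)=V+\varepsilon^{-1}(A+A^T)+[A,A^T]+o(1).
\]
\end{lemma}

\begin{proof}
The first claim follows from invariance under congruence. Let $\Pi_\pm=(I\pm J)/2$, and let $P_\pm$ be the orthogonal projection onto the range of $\Gamma\Pi_\pm$.

Order the coordinates so that the range of $\Pi_+$ comes first. The QR decomposition gives $\Gamma=ONH$, where $O\to I$ is orthogonal, $N\to I$ is block upper unitriangular, and $H\to e^{V/2}$ is block diagonal. Put $Y=HH^Te^{LJ/2}$. Then $X_+=ONYN^TO^T$ and $Y^{-1/2}NY^{1/2}\to I$. By \eqref{eq:emi},
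\[
\log X_+=O(\log Y)O^T+o(1)=\tfrac L2(2P_+-I)+V+o(1).
\]
The same formula holds for $X_-$ with $P_-$.

The matrix $A$ exchanges the ranges of $\Pi_+$ and $\Pi_-$. The range of $P_\pm$ is therefore the graph of $\varepsilon A+O(\varepsilon^3)$ over the range of $\Pi_\pm$, and
\[
P_\pm=\Pi_\pm+\varepsilon(A\Pi_\pm+\Pi_\pm A^T)+\varepsilon^2(A\Pi_\pm A^T-\Pi_\pm A^TA\Pi_\pm)+O(\varepsilon^3).
\]
Since $A^TA$ commutes with $J$, we get $P_++P_--I=\varepsilon(A+A^T)+\varepsilon^2[A,A^T]+O(\varepsilon^3)$. Multiplication by $L/2=\varepsilon^{-2}$ gives the result.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:exact}(ii)}

By continuity of $\cE$ and a diagonal argument, we may assume that all gaps are positive. Let $V=\diag(t)$, fix $\eta\in(0,1)$ and put $\lambda=(1-\eta)^{-2}$. Let $A$ have the nonzero entries
\[
A_{k+1,k}=b_k,\qquad A_{k,k+1}=-e^{-\gamma_k}b_k,\qquad
b_k^2=\frac{\lambda s_k}{1-e^{-2\gamma_k}} .
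\]
The first $k$ diagonal entries of $[A,A^T]$ sum to $A_{k,k+1}^2-A_{k+1,k}^2=-\lambda s_k$. For $\tilde A=e^{-V/2}Ae^{V/2}$ we have
\[
\norm{\tilde A+\tilde A^T}^2=2\sum_kb_k^2e^{\gamma_k}(1-e^{-2\gamma_k})^2=4\lambda\,\cE(t).
\]

Choose numbers $c_l$ with $\sum_l\pi_lc_l=0$ and $\sum_l\pi_lc_l^2=1$. For group $l$, take the pair of Lemma~\ref{lem:pair} with $c_lA$ in place of $A$. All these matrices have determinant one. The mean of the pair is
\[
C_l=e^{V/2}\{I+\varepsilon c_l(\tilde A+\tilde A^T)+O(\varepsilon^2)\}e^{V/2}.
\]
As $L\to\infty$, we therefore have $C_l\to e^V$ and $LS\to8\lambda\,\cE(t)$. The $\pi$-weighted average of the logarithms of the pairs tends to $V+[A,A^T]$.

We now correct the groups so that the pooled mean is exactly $I$. Give the pair mass $1-\eta$. Give mass $\eta$ to a distribution with the same Fr\'echet mean $C_l$ and with average logarithm $\log C_l+R$, where $R$ is common to all groups. The mixture still has mean $C_l$. Condition \eqref{eq:balance} determines a traceless $R$, and
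\[
R\to R_0=-\eta^{-1}\{V+(1-\eta)[A,A^T]\}.
\]
For $k<p$, the first $k$ diagonal entries of $R_0$ sum to $s_k\{\lambda(1-\eta)-1\}/\eta>0$.

It remains to show that $R$ is attainable at $(\log C_l,L)$ for large $L$. Work in an eigenbasis of $C_l$ that converges to the standard basis. Because the partial sums are positive, we can write $R=\sum_{i<j}F_{ij}(\alpha_{ij},\beta_{ij})$ with bounded coefficients and with all $\alpha_{ij}$ above a positive constant. To do so, give a small fixed value to $\alpha_{ij}$ for $j>i+1$ and solve for the $\alpha_{i,i+1}$.

Choose a constant $\kappa\ge p^2$ such that $\kappa\alpha_{ij}\ge2(t_1-t_p)+1$ for all pairs. For large $L$, Lemma~\ref{lem:disc} shows that each $\kappa F_{ij}(\alpha_{ij},\beta_{ij})$ is attainable. The matrix $R$ is a convex combination of these matrices and $0$, so it is attainable too.

The resulting designs have pooled mean $I$, dispersion at most $L$, and displacement tending to $t$. Letting $\eta\to0$ along a diagonal sequence gives $\limsup LS\le8\cE(t)$, and part (i) gives equality. \qed

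\subsection*{Proof of the lower bound in Theorem~\ref{thm:distance}}

Put $y_0=L\delta^2/400$ and define $x>0$ by $r_p^2\,x\sinh x=y_0$. We first show that
\begin{equation}\label{eq:claim}
x\ge\delta\quad\Longrightarrow\quad\Delta\ge r_px .
\end{equation}
Let $m_k=k(p-k)$, $N=\sum_{k<p}\sqrt{m_k}\,E_{k,k+1}$ and
\[
D=\diag(\rho),\qquad\Sigma=\tfrac12(N+N^T),\qquad\Omega=\tfrac12(N^T-N).
\]
These are the standard generators of the $p$-dimensional irreducible representation of $\mathfrak{sl}_2$. They satisfy $[\Omega,D]=\Sigma$ and $[\Omega,\Sigma]=-D$, and each has norm $r_p$.

Take $V=xD$ and $\varrho=(L/4)\tanh(x/2)$. Since $x\ge\delta$ and $r_p^2\ge p^2/8$,
\[
\varrho=\frac{200\,r_p^2\,x\sinh^2(x/2)}{\delta^2}\ge2xp^2 .
\]
Put $b=\sqrt{\varrho x/2}$, $\alpha_k=2xm_k$ and $\beta_k=b\sqrt{m_k}$. As $1\le m_k\le p^2/4$,
\[
\alpha_k^2+\beta_k^2\le m_k(x^2p^2+\varrho x/2)\le m_k\varrho x\le\varrho(\alpha_k-x).
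\]
So $(2\alpha_k,2\beta_k)$ satisfies the condition of Lemma~\ref{lem:disc}. Apply the lemma to the pairs $\{k,k+1\}$ with $k$ odd, then to those with $k$ even, and mix the two laws equally. This gives a group with mean $e^{xD}$, residuals of spread at most $L$, and average logarithm
\[
xD+\sum_{k<p}F_{k,k+1}(\alpha_k,\beta_k)=5xD+2b\Sigma .
\]

Let group 1 be its conjugate by the rotation $e^{\vartheta\Omega}$, where $\vartheta=\arctan\{5x/(2b)\}$. The average logarithm becomes a multiple of $\Sigma$. Let group 2 be the conjugate of group 1 by $J$, and give the groups equal weights. Since $J\Sigma J=-\Sigma$, the pooled mean is $I$. Its distance from each group mean is $r_px$.

The two group means are the endpoints of the curve $\sigma\mapsto e^{\sigma\Omega}e^{xD}e^{-\sigma\Omega}$, $|\sigma|\le\vartheta$. This curve has constant speed $2r_p\sinh(x/2)$. Therefore
\[
d^2(C_1,C_2)\le16\,r_p^2\sinh^2(x/2)\,\frac{25x^2}{4b^2}=\frac{400\,r_p^2\,x\sinh x}L=\delta^2,
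\]
which proves \eqref{eq:claim}.

For $2\le q\le p$ define $x_q$ by $r_q^2x_q\sinh x_q=y_0$. Appending an identity block shows that \eqref{eq:claim} also holds with $(r_q,x_q)$ in place of $(r_p,x)$. If $x_p\ge1$, the lower bound follows at once. Otherwise it suffices to show $\Delta^2\gtrsim y_0$, since $r_p\Delta\sinh(\Delta/r_p)\ge\Delta^2$.

If $x_p<1\le x_2$, let $q$ be the largest index with $x_q\ge1$. Then $\Delta\ge r_q\ge r_{q+1}/2$, while $y_0\le r_{q+1}^2\sinh1$. If $x_2<1$, then $y_0\lesssim x_2^2$. In that case $\Delta\ge x_2/\sqrt2$ when $x_2\ge\delta$. When $x_2<\delta$, two point masses at distance $\delta$ give $\Delta\ge\delta/2>x_2/2$. \qed

\subsection*{Proof of Proposition~\ref{prop:wilks}}

Let $D=\diag(1,0,-1)$ and $V=xD$ with $x>0$. Let $\mathcal Z$ consist of the twelve matrices $\pm\sqrt7E$, where $E$ runs over the standard orthonormal basis of the symmetric $3\times3$ matrices. The sum $\sum_{Z\in\mathcal Z}Z_V$ is invariant under conjugation by diagonal sign matrices. It is also invariant under reversal of the coordinates combined with negation. It therefore equals $\kappa D$ for some $\kappa$, and $\kappa>0$ by \eqref{eq:major}.

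Put $A=b(E_{21}+E_{32})$ with $b^2=x+\kappa/2$, so that $[A,A^T]=-b^2D$. Let group 1 consist of the pair $X_\pm$ of Lemma~\ref{lem:pair}, whose mean is $C_1=\Gamma\Gamma^T$, and the twelve matrices $C_1^{1/2}e^ZC_1^{1/2}$ with $Z\in\mathcal Z$. Its mean is $C_1$. Let group 2 be its conjugate by $J$, which amounts to replacing $A$ by $-A$.

As $L\to\infty$, both group means tend to $e^V$. The average logarithm of the pooled sample tends to $(\kappa+2x-2b^2)D/14=0$. Inequality \eqref{eq:major} implies $\norm{V'}\le\norm{G(V')}$ for any group with mean $e^{V'}$. Applied to the pooled sample, it gives $C\to I$. Hence $v_l\to-xD$.

The residuals in $\mathcal Z$ contribute exactly $28I=nI$ to $W$. The other four residuals are $\pm Z^\ast$ and $\pm JZ^\ast J$, where $2Z^\ast/L\to J$. Let $Y=(Z^\ast+JZ^\ast J)/L$, and let $a$ be the component of $D$ orthogonal to $Y$. Since $Y\to J$ and $\ip DJ=0$, we have $a\to D$. The matrix $a$ commutes with $J$, so it is orthogonal to both $Z^\ast$ and $JZ^\ast J$. As $T\succeq W$, all eigenvalues of $W^{-1}T$ are at least one. Regarding $a$ as a vector, we obtain
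\[
\frac1{\Lambda^\ast}\ge\frac{a^TTa}{a^TWa}
=1+\frac{\ip a{v_1}^2+\ip a{v_2}^2}{2\norm a^2}\ \longrightarrow\ 1+2x^2 .
\]
It remains to choose $x$ large and then $L$ large. \qed

\begin{thebibliography}{99}

\bibitem[Bhatia(2007)]{bhatia}
Bhatia, R. (2007). \emph{Positive Definite Matrices}. Princeton University Press.

\bibitem[B\"urgisser et~al.(2019)]{burgisser}
B\"urgisser, P., Franks, C., Garg, A., Oliveira, R., Walter, M. and Wigderson, A. (2019). Towards a theory of non-commutative optimization: geodesic first and second order methods for moment maps and polytopes. In \emph{60th IEEE Symposium on Foundations of Computer Science}.

\bibitem[Chamberlain and Leamer(1976)]{chamberlain}
Chamberlain, G. and Leamer, E.~E. (1976). Matrix weighted averages and posterior bounds. \emph{J. Roy. Statist. Soc. Ser. B} \textbf{38}, 73--84.

\bibitem[Dubey and M\"uller(2019)]{dubey}
Dubey, P. and M\"uller, H.-G. (2019). Fr\'echet analysis of variance for random objects. \emph{Biometrika} \textbf{106}, 803--821.

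\bibitem[Escobar and Harezlak(2025)]{eh}
Escobar, N. and Harezlak, J. (2025). A Riemannian generalization of Wilks' Lambda for testing differences among brain connectomes. arXiv:2511.09431.

\bibitem[Hiai and Petz(1993)]{hiai}
Hiai, F. and Petz, D. (1993). The Golden--Thompson trace inequality is complemented. \emph{Linear Algebra Appl.} \textbf{181}, 153--185.

\bibitem[Karcher(1977)]{karcher}
Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} \textbf{30}, 509--541.

\bibitem[Kuwaranancharoen and Sundaram(2018)]{kuwa}
Kuwaranancharoen, K. and Sundaram, S. (2018). On the location of the minimizer of the sum of two strongly convex functions. In \emph{IEEE Conference on Decision and Control}.

\bibitem[Liu and Cheng(2025)]{liu}
Liu, P.-C. and Cheng, H.-C. (2025). On Araki-type trace inequalities. arXiv preprint.

\bibitem[Pal(2026)]{pal}
Pal, S. (2026). Moving-basepoint central limit theorems and corrected Wald tests on manifolds. arXiv:2611.39130.

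\bibitem[Sturm(2003)]{sturm}
Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} \textbf{338}, 357--390.

\bibitem[Zamani et~al.(2024)]{zamani}
Zamani, M., Glineur, F. and Hendrickx, J.~M. (2024). On the set of possible minimizers of a sum of convex functions. \emph{IEEE Control Systems Letters} \textbf{8}.

\end{thebibliography}

\end{document}
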